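# When Timing Can Replace Feedforward: Polylogarithmic Travel Time on Analytic Planar Paths with Tuned Gains, and a Polynomial Barrier in Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autonomous robots often have to move quickly along a planned path with little clearance. A robot that chases a point on the path by position feedback, without feedforward, normally drifts off the path in curves, and a time governor keeps it safe by slowing the point down. In this paper, we show that timing can also cancel this error. We consider fully actuated robots under linear position feedback of order $n\ge6$; lower-order robots need extra integrators in the controller. For every uniformly regular family of planar paths with nonzero curvature, we construct an open set of stabilizing gains under which a monotone timing keeps the robot exactly on the path, leaving and reaching rest asymptotically. With one fixed controller of this kind, a model-based time governor completes every piecewise regular analytic planar path within clearance $\epsilon$ in time $O(\log^2(1/\epsilon))$. For paths made of line segments and smooth arcs of nonzero curvature the time is $O(\log(1/\epsilon))$. This is optimal on a parabola, where governors based on feedback motion prediction need time $\Omega(\epsilon^{-1/2})$ with the same controller. In three dimensions, for every order and all stabilizing gains, some polynomial path forces every timing to take time $\epsilon^{-\Omega(1)}$.

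## I. Introduction

Many robots execute a plan by moving a reference point along a collision-free path and letting a stabilizing controller chase it. The controller does not see the shape of the path, so the robot cuts or overshoots curves. The time governors of Arslan [1] make this arrangement safe by advancing the reference point only while the predicted robot motion is free of collisions. That work regards a nonzero error as typical of path following without feedforward, assumes a positive clearance, and suggests feeding more reference derivatives to the controller to approach trajectory tracking.

In this paper, we ask how much of this gap can be closed by timing alone. The controller is linear and receives only the reference position. The reference point stays on the path and never moves backwards. The gains remain fixed as the clearance shrinks. We find that, for suitable gains, timing removes the error on curved planar arcs and shortens the travel time exponentially, and that no gains achieve this for all paths in space.

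### A. Motivation and Related Literature

*1) Lookahead Selection and Contouring Error.* Pure pursuit [2] and its variants [3], [4] improve accuracy by adapting the lookahead or the speed. In machine tools, the dependence of the contouring error on speed and damping is classical [5]. On a circle traversed at constant speed, the radial error is set by the closed-loop gain at the frequency of rotation, and damping $1/\sqrt2$ cancels its leading term in a second-order loop. High accuracy on general curves is obtained by changing what the servo receives, through feedforward [6], [7] or a deformed reference path [8]. We are not aware of an earlier result in which timing alone gives a fixed linear controller a subpolynomial travel time on general curved paths.

*2) Governors and Motion Prediction.* Directional and simplex-shaped motion predictions make governed robots faster in corridors [1], [9], [10]. They certify the motion that would result from freezing the reference. We show that this requirement itself can cost an exponential amount of time, however accurate the prediction is.

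*3) Timing and Zero Dynamics.* The closest idea to ours is due to Aguiar, Hespanha and Kokotović [11] and Dačić and Kokotović [12], who use the timing as an extra input to handle unstable zero dynamics. There the plant input is also designed with knowledge of the path, whereas here the timing is the only input. Our tools are standard ones: Hopf bifurcation [13] computed by harmonic balance [14], bounded solutions built from an exponential dichotomy as in stable inversion [15], and a covering argument in the style of [16].

### B. Contributions and Organization of the Paper

Section II formulates the problem. Section III proves that, for order $n\ge6$ and suitable gains, timing alone gives exact following of planar paths with nonzero curvature (Theorem 1). Section IV derives the travel-time bounds for one fixed controller (Theorem 2). Section V gives planar lower bounds (Propositions 2 and 3) and the barrier in space (Theorem 3). Section VI concludes with limitations and open questions.

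## II. Timing for Path Following: Problem Formulation

We consider a fully actuated robot of order $n$ with position $x\in\mathbb R^d$ and a Lipschitz path $p:[0,1]\to\mathbb R^d$. The robot uses the position-only proportional-and-higher-order-derivative (PhD) control of [1],
$$x^{(n)}=-\sum_{j=1}^{n-1}\kappa_jx^{(j)}-\kappa_0\,(x-p(s)).$$
With $D=\mathrm d/\mathrm dt$, $\kappa_n=1$ and $a_j=\kappa_j/\kappa_0$, this reads
$$P(D)x=p(s),\qquad P(z)=1+a_1z+\dots+a_nz^n. \tag{1}$$
We always assume that $P$ is Hurwitz, so all $a_j>0$. Unlike [1], we allow complex roots. A robot of order less than six takes the form (1) with $n=6$ once integrators are appended to its input.

Let $K$ be the impulse response of $1/P$. It is bounded, decays exponentially, and satisfies $\int K=1$ and $\int uK(u)\,\mathrm du=a_1$. The only bounded solution of (1) on $\mathbb R$ is $x=K*p(s)$.

**Definition 1** *(Safe Timing and Travel Time).* A *timing* is a nondecreasing function $s:\mathbb R\to[0,1]$ with $s(t)=0$ for $t\le0$ and $s(t)\to1$ as $t\to\infty$. It is *$\epsilon$-safe* if $x=K*p(s)$ always lies within distance $\epsilon$ of $p([0,1])$. Its *travel time* is the infimum of all $T$ such that $1-s(t)\le\epsilon$ and $\|x(t)-p(1)\|\le\epsilon$ for $t\ge T$. We write $T_\epsilon(p)$ for the infimum of the travel times of $\epsilon$-safe timings.

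Thus the robot starts at rest at $p(0)$, and an $\epsilon$-safe timing is collision-free whenever the path has clearance $\epsilon$.

**Definition 2** *(Exact Timing).* An *exact timing* of $p$ is a pair of increasing $C^1$ bijections $s,\sigma:\mathbb R\to(0,1)$ with $K*p(s)=p(\sigma)$.

An exact timing of $p$ is also an exact timing of $A\circ p$ for every affine map $A$, invertible or not.

**Definition 3** *(Uniformly Regular Curved Paths).* A path $p\in C^{n+1}([0,1],\mathbb R^2)$ is *$M$-regular* if $\|p^{(l)}\|\le M$ for $1\le l\le n+1$ and $|\det(p',p'')|\ge1/M$.

Every $C^{n+1}$ planar path with nowhere zero derivative and curvature is $M$-regular for some $M$. Below, $c$ and $C$ denote positive constants that may change from line to line and never depend on $\epsilon$ or on the timing.

## III. Timing for Path Following: Exact Motion in the Plane

In the plane, staying on the path is one equation for one input. The timing is therefore used up in steering, and the speed evolves on its own. The difficulty is to find gains for which the speed rises from zero and later returns to zero while the reference point keeps moving forward.

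### A. Dynamics of Exact Path Following

Suppose that $x=p(\sigma)$ with $v=\dot\sigma>0$. Put $\xi_j=v^{(j)}/v$ and $\xi=(\xi_1,\dots,\xi_{n-2})$, so that
$$\dot v=\xi_1v,\qquad \dot\xi_j=\xi_{j+1}-\xi_1\xi_j. \tag{2}$$
The chain rule gives
$$P(D)p(\sigma)=p(\sigma)+\sum_{l=1}^n\frac{v^lQ_l}{l!}\,p^{(l)}(\sigma). \tag{3}$$
Here $Q_1=a_1+a_2\xi_1+\dots+a_n\xi_{n-1}$, while $Q_2,\dots,Q_n$ are polynomials in $\xi$ alone, with $Q_2(0)=2a_2$.

On the parabola $p(s)=(s,s^2)$, equation (1) is equivalent to $s=\sigma+vQ_1$ and $Q_1^2=Q_2$. We choose the branch $Q_1=\sqrt{Q_2}$, solve it for $\xi_{n-1}$, and substitute in (2). This gives an autonomous system
$$\dot\xi=G_P(\xi), \tag{4}$$
which is analytic where $Q_2>0$. Along its solutions, $\dot s/v$ equals
$$\chi(\xi):=1+\xi_1\sqrt{Q_2}+\nabla\sqrt{Q_2}\cdot G_P .$$

The expression $v^2(Q_2-Q_1^2)=P(D)\sigma^2-(P(D)\sigma)^2$ is a quadratic form in $v$ and its derivatives. For $v=\sum_jc_je^{\lambda_jt}$ it equals $\sum_{j,l}m(\lambda_j,\lambda_l)c_jc_le^{(\lambda_j+\lambda_l)t}$, where $m$ is the polynomial
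$$m(\lambda,\mu)=\frac{P(\lambda+\mu)-P(\lambda)P(\mu)}{\lambda\mu}. \tag{5}$$

At low speed, every $M$-regular path gives a small perturbation of (4). In the next lemma, $p$ is extended past its ends by its Taylor polynomials of degree $n+1$.

**Lemma 1** *(Exact Lookahead).* *Let $P$ and $\xi$ range over compact sets on which $Q_2>0$. For each $M$ there are $v_0,L>0$ with the following property. Each such $P$ and each $M$-regular $p$ determine $C^1$ functions $E,B$ of $(\sigma,v,\xi)$, for $0\le\sigma\le1$ and $0\le v\le v_0$, such that $\|B\|\le Lv$ and every solution of*
$$\dot\sigma=v,\qquad\dot v=\xi_1v,\qquad\dot\xi=G_P(\xi)+B(\sigma,v,\xi) \tag{6}$$
*in this domain with $v>0$ satisfies $P(D)p(\sigma)=p(s)$ for $s=\sigma+vE$. Moreover, $E=\sqrt{Q_2}+O(v)$ and $\dot s/v=\chi(\xi)+O(v)$, uniformly in $P$ and $p$.*

*Proof.* By (3) and Taylor's formula, $P(D)p(\sigma)=p(\sigma+vE)$ is equivalent to $(Q_1-E)\,p'(\sigma)=v\Phi$, where
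$$\Phi=E^2\int_0^1(1-u)\,p''(\sigma+uvE)\,\mathrm du-\sum_{l=2}^n\frac{v^{l-2}Q_l}{l!}\,p^{(l)}(\sigma).$$
The normal component of this equation is
$$0=\frac{2\det(p',\Phi)}{\det(p',p'')}=E^2-Q_2+O(v).$$
For bounded $E$, the remainder has uniformly bounded first derivatives, and its derivatives in $E$ and $\xi$ are $O(v)$. For uniformly small $v$ there is thus a $C^1$ root $E=\sqrt{Q_2}+O(v)$, with bounded derivatives and $\partial_\xi E=\nabla\sqrt{Q_2}+O(v)$.

The tangential component is
$$Q_1=E+v\langle\Phi,p'\rangle/\|p'\|^2=\sqrt{Q_2}+O(v).$$
Solving for $\xi_{n-1}$ gives (6), where only the last entry of $B$ is nonzero. Finally, $\dot s/v=1+\xi_1E+\dot E=\chi+O(v)$. ∎

### B. Gains That Accelerate and Then Brake the Robot

We now design gains for which constant speed is unstable to an oscillation, the oscillation saturates, and the saturated oscillation brakes the robot.

We use the Hopf theorem in the following form [13]. Let an analytic family of vector fields with parameter $\nu$ vanish at $0$, with eigenvalues $\nu\pm i$ and all others in the open left half-plane. Then there is a smooth family of periodic orbits of small amplitude $\rho$, with frequency $\Omega=1+O(\rho^2)$, at parameters $\nu=\nu_2\rho^2+O(\rho^3)$. They agree over a period with linearized oscillations up to $O(\rho^2)$. If $\nu_2>0$, each is exponentially stable and attracts an orbit that emanates from $0$ and stays within $O(\rho)$ of $0$.

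**Proposition 1** *(Braking by Oscillation).* *For every $n\ge6$ there is a Hurwitz polynomial $P_*$ of the form (1) such that:*

1. *$0$ is a hyperbolic equilibrium of $G_{P_*}$, and $\gamma\mapsto m(\gamma,\gamma)$ vanishes at $0$ with negative derivative;*
2. *some solution $\xi^0$ of (4) tends to $0$ as $t\to-\infty$ and, as $t\to\infty$, to an exponentially stable periodic orbit on which $\xi_1$ has mean $\Gamma<0$;*
3. *$Q_2>0$ and $\chi>1/2$ on the closure of $\xi^0(\mathbb R)$;*
4. *no root of $P_*$ is twice another root.*

*Proof.* **Choice of gains.** Let
$$R(z)=(1+\eta z+2z^2)(1+\eta z)^{n-6},\qquad R_1=R(i),\quad R_2=R(2i).$$
At $\eta=0$ we have $R_1=-1$ and $R_2=-7$, so
$$\ell:=\tfrac72|R_1|^2+3\operatorname{Re}\big(R_2\overline{R_1}/R_1\big)$$
equals $-35/2$. Fix $\eta\in(0,1/2)$ so small that $\ell<0$. Then $R$ is Hurwitz. For small $\tau>0$ and real $\nu$, define
$$W(z)=z^2\big((z-\nu)^2+1\big)R(z),\qquad \tilde P=\sum_{j=0}^n\tau^jW^{(j)},\qquad P=\tilde P/\tilde P(0).$$

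Take $\nu=0$ and let $\tau\to0$. Then $n-4$ roots of $\tilde P$ approach those of $R$, and two more are $\pm i-\tau+O(\tau^2)$. The last two are $\tau(-1\pm i)+O(\tau^2)$, because $\tilde P(\tau z)/\tau^2\to z^2+2z+2$. The nonzero limiting moduli lie in $\{1/\sqrt2,1,1/\eta\}$. Hence $P$ is Hurwitz and satisfies 4) for small $\tau$ and, given $\tau$, for small $\nu$.

**Linearization.** Put $k=1/(\tau\tilde P(0))>0$. From $\tilde P-\tau\tilde P'=W$ we get $P'-P/\tau=-kW$. Since $W$ has a double zero at $0$, it follows that $a_1=1/\tau$ and $2a_2=a_1^2$, so $G_P(0)=0$. Expanding (5) in $\lambda$ gives
$$m(\lambda,\mu)=-\frac k\mu\Big[W(\mu)+\frac\lambda2\big(W'(\mu)+W(\mu)/\tau\big)\Big]+O(\lambda^2). \tag{7}$$
The linearization of (4) at $0$ is a companion system with characteristic polynomial proportional to
$$m(0,z)/z=-k\big((z-\nu)^2+1\big)R(z).$$
Also, (7) gives $m(\gamma,\gamma)=-2k(1+\nu^2)\gamma+O(\gamma^2)$. So 1) holds for small $\nu\ne0$, and the Hopf theorem applies at $\nu=0$.

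**Direction of the bifurcation.** Keep $\tau$ fixed. Normalize the periodic orbits by $\xi_1=-2\rho\sin\Omega t+O(\rho^2)$, and let $\Gamma=O(\rho^2)$ be the mean of $\xi_1$. Up to a constant factor,
$$v=e^{\Gamma t}\sum_{j\in\mathbb Z}c_je^{ij\Omega t},\qquad c_0=1,\quad c_{\pm1}=\rho+O(\rho^2),$$
and the remaining part of the series is $O(\rho^2)$ together with its derivatives. Insert this in $v^2(Q_2-Q_1^2)=0$. The harmonics $0$, $2$ and $1$, the last divided by $2c_1$, give
$$\begin{aligned}
m(\Gamma,\Gamma)+2m(i,-i)\rho^2&=O(\rho^3),\\
2m(0,2i)c_2+m(i,i)\rho^2&=O(\rho^3),\\
m(\Gamma,\Gamma+i\Omega)+m(2i,-i)c_2&=O(\rho^3).
\end{aligned}$$
From now on, coefficients are evaluated at $\nu=0$. Since $W'(i)=-2iR_1$, (7) yields
$$m(\Gamma,\Gamma+i\Omega)=2kR_1\big(\tfrac32\Gamma+i(\Omega-1)-\nu\big)+O(\rho^4).$$
Eliminating $c_2$ and taking real parts, we obtain $\Gamma=\Gamma_2\rho^2+O(\rho^3)$, where
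$$\Gamma_2=\frac{m(i,-i)}k,\qquad \nu_2=\frac32\Gamma_2-\operatorname{Re}\frac{m(2i,-i)\,m(i,i)}{4kR_1\,m(0,2i)}. \tag{8}$$

As $\tau\to0$ we have $\tau^3k\to\frac12$, $\tau P(i)\to-iR_1$ and $\tau^2P(2i)\to6R_2$. By (5) and (7),
$$\begin{aligned}
\tau^2m(i,-i)&\to-|R_1|^2, & \tau^2m(i,i)&\to-R_1^2-6R_2,\\
\tau^3m(2i,-i)&\to-3iR_2\overline{R_1}, & \tau^3m(0,2i)&\to3iR_2.
\end{aligned}$$
Substitution in (8) gives
$$\Gamma_2/\tau\to-2|R_1|^2<0,\qquad \nu_2/\tau\to-\ell>0.$$
Fix a small $\tau$ and then a small $\nu>0$. The Hopf theorem gives 2). It also gives 3), because $Q_2(0)>0$ and $\chi(0)=1$. ∎

For $P$ near $P_*$, the equation $m(\gamma,\gamma)=0$ has a unique small root $\gamma=\gamma(P)$. It is continuous in $P$ and has the sign of $m(0,0)=2a_2-a_1^2$. The motion $v=e^{\gamma t}$ corresponds to the equilibrium $\xi^P=(\gamma,\gamma^2,\dots,\gamma^{n-2})$ of (4). When $\gamma>0$, the speed first grows and then decays along the connection to the periodic orbit. We need this behavior to survive forcing, uniformly as $\gamma\to0$.

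**Lemma 2** *(Rest-to-Rest Motion under Forcing).* *There are an open ball $\mathcal N$ around $P_*$, a compact set $U$ and constants $\delta,C_0>0$ with the following properties. All $P\in\overline{\mathcal N}$ are Hurwitz, have no root twice another, and satisfy $Q_2>0$ and $\chi>1/2$ on $U$. If $P\in\mathcal N$ has $\gamma>0$, and $L>0$, then to each*
$$b\in\mathcal D_L:=\{b\in C(\mathbb R,\mathbb R^{n-2}):\|b\|_\infty\le\delta,\ \|b\|_1\le L\}$$
*one can assign a solution on $\mathbb R$ of*
$$\dot\sigma=v,\qquad\dot v=\xi_1v,\qquad\dot\xi=G_P(\xi)+b$$
*with $\xi(t)\in U$, $\sigma(-\infty)=0$, $\sigma(\infty)=1$ and*
$$0<v(t)\le\gamma\,e^{C_0(1+L)}e^{-\gamma|t|}. \tag{9}$$
*The assignment is continuous for locally uniform convergence.*

*Proof.* Let $U$ be a small compact neighborhood of the closure of $\xi^0(\mathbb R)$. The first claim holds for small $\mathcal N$.

**Negative times.** Let $A$ be the Jacobian of $G_{P_*}$ at $0$, with stable and unstable projections $\Pi_s,\Pi_u$. Put $H(t)=e^{At}\Pi_s$ for $t>0$ and $H(t)=-e^{At}\Pi_u$ for $t<0$. The function $N(y)=G_P(\xi^P+y)-Ay$ vanishes at $0$. For small $r$ and $\mathcal N$, its Lipschitz constant on $\|y\|\le r$ is at most $1/(2\|H\|_1)$.

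Shift time so that $\|\xi^0(t)\|\le r$ and $\|e^{At}\Pi_u\xi^0(0)\|\le r/4$ for $t\le0$. If $\delta\|H\|_1\le r/4$, then
$$y(t)=e^{At}\Pi_u\xi^0(0)+\int_{-\infty}^0H(t-u)\big(N(y(u))+b(u)\big)\,\mathrm du,\qquad t\le0, \tag{10}$$
has a unique solution with $\|y\|_\infty\le r$, by contraction. Young's inequality, applied to the iterates starting from zero, gives $\|y\|_1\le C(1+L)$.

Set $\xi=\xi^P+y$, which solves the forced equation. It equals $\xi^0$ when $(P,b)=(P_*,0)$. Hence it is uniformly close to $\xi^0$ on $t\le0$ when $\mathcal N$ and $\delta$ are small.

**Positive times.** Continue $\xi$ forward. It follows $\xi^0$ for a fixed time into a small neighborhood of the periodic orbit. There the unperturbed flow halves the distance to the orbit in a fixed number of periods, while the perturbation adds an arbitrarily small amount. After shrinking $\mathcal N$ and $\delta$, the solution stays in $U$, and so close to the orbit that $\xi_1$ has mean at most $\Gamma/2$ over each later period. Thus $\int_0^t\xi_1\le C-|\Gamma|t/2$ for $t\ge0$, uniformly in $P$ and $b$. We may assume $\gamma\le|\Gamma|/2$.

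**Normalization.** The function $w(t)=\exp\int_0^t\xi_1$ satisfies $|\log w(t)-\gamma t|\le C(1+L)$ for $t\le0$ and $w(t)\le e^{C-\gamma t}$ for $t\ge0$. In particular $\int w\ge e^{-C(1+L)}/\gamma$. Taking $v=w/\int w$ and $\sigma(t)=\int_{-\infty}^tv$ gives (9).

**Continuity.** Let $b_j\to b$ locally uniformly. The corresponding $y_j$ are bounded and equi-Lipschitz. Each subsequential limit solves (10) for $b$, so $y_j\to y$ by uniqueness. Continuous dependence handles $t\ge0$, and dominated convergence handles $\int w$ and $\sigma$. ∎

### C. Exactness of Path-Following Control

**Theorem 1** *(Exact Path Following by Timing).* *For every $n\ge6$ and $M\ge1$ there is a nonempty open set $\mathcal G_{n,M}$ of Hurwitz polynomials of the form (1) such that, for each $P\in\mathcal G_{n,M}$, every $M$-regular planar path has an exact timing. It satisfies*
$$s(-t),\ \sigma(-t),\ 1-s(t),\ 1-\sigma(t)\ \le\ Ce^{-ct}\qquad(t\ge0), \tag{11}$$
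*with constants depending only on $P$ and $M$. No $P\in\mathcal G_{n,M}$ has a root twice another.*

*Proof.* Take $\mathcal N,U,\delta,C_0$ from Lemma 2, and then $v_0,L$ from Lemma 1 for $\overline{\mathcal N}$ and $U$. Decrease $v_0$ so that $Lv_0\le\delta$ and the ratio $\dot s/v=\chi+O(v)$ in Lemma 1 is positive. Define
$$\mathcal G_{n,M}=\{P\in\mathcal N:\ 0<\gamma(P)<v_0e^{-C_0(1+L)}\}.$$
This set is open. It contains the polynomials obtained from $P_*$ by slightly increasing $a_2$.

Fix $P\in\mathcal G_{n,M}$ and an $M$-regular $p$. For $b\in\mathcal D_L$, the solution of Lemma 2 has $v\le v_0$, so we may define
$$\mathcal T(b)(t)=B\big(\sigma(t),v(t),\xi(t)\big).$$
Then $\|\mathcal T(b)\|_\infty\le Lv_0\le\delta$ and $\|\mathcal T(b)\|_1\le L\int v=L$. So $\mathcal T$ maps $\mathcal D_L$ to itself.

In the topology of locally uniform convergence, $\mathcal D_L$ is closed and convex, and $\mathcal T$ is continuous. Its image is bounded and equi-Lipschitz, hence relatively compact. The Schauder–Tychonoff theorem gives a fixed point, which is a solution of (6).

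By Lemma 1, $s=\sigma+vE$ has $\dot s>0$ and $P(D)p(\sigma)=p(s)$. By (9), $s$ and $\sigma$ increase from $0$ to $1$ and satisfy (11). In particular, the extension of $p$ is never used. Since $p(\sigma)$ is bounded, it equals $K*p(s)$. ∎

## IV. Timing for Path Following: Safety and Travel Time

We now fix one controller, independent of the path and the clearance, and join exact timings together. A *regular arc* is defined on a closed interval and has nowhere zero derivative. Consecutive arcs may meet at corners.

**Theorem 2** *(Planar Travel Time).* *Let $n\ge6$ and $P\in\mathcal G_{n,2}$. Let $p$ be a planar path made of finitely many regular arcs. As $\epsilon\to0$:*

1. *if each arc is a line segment, or is $C^{n+1}$ with nowhere zero curvature, then $T_\epsilon(p)=O(\log(1/\epsilon))$;*
2. *if each arc is real analytic, then $T_\epsilon(p)=O(\log^2(1/\epsilon))$;*
3. *if each arc is $C^r$ for an integer $r\ge2$, then $T_\epsilon(p)=O(\epsilon^{-1/r}\log^2(1/\epsilon))$.*

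*The constants depend on $P$, $p$ and $r$. Each bound is achieved by a Lipschitz time governor $\dot s=g(s)\ge0$, where $g$ depends on $P$, $p$ and $\epsilon$ and vanishes only at $s=1$.*

*Proof.* Call an affine image of a $2$-regular path *elementary*. By Theorem 1, every elementary arc has an exact timing, with common constants in (11). Line segments are elementary, being images of $(u,u^2/2)$.

**Subdivision.** Split $p$ into finitely many graphs of functions $\phi$ in rotated coordinates. The graph over an interval $[u_0,u_0+h]$ is elementary if, throughout it,
$$\phi''\ne0,\qquad h^j|\phi^{(2+j)}|\le\tfrac12|\phi''|\quad(1\le j\le n-1). \tag{12}$$
Indeed, put
$$f(u)=\frac{\phi(u_0+hu)-\phi(u_0)-hu\,\phi'(u_0)}{h^2\phi''(u_0)}.$$
Then $e^{-1/2}\le f''\le e^{1/2}$, $|f'|\le e^{1/2}$ and $|f^{(l)}|\le1$ for $3\le l\le n+1$. So $(u,f(u))$ is $2$-regular. In case 1), finitely many elementary arcs therefore suffice.

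In case 2), either $\phi''\equiv0$ or its zero set $Z$ is finite. In the latter case, with $\varrho=\min(1,\operatorname{dist}(\cdot,Z))$, analyticity gives
$$|\phi^{(2+j)}|\le C|\phi''|\varrho^{-j}\quad\text{off }Z,\qquad 1\le j\le n-1. \tag{13}$$
Replace the graph over the $\epsilon$-neighborhood of $Z$ by chords. Divide the rest into $O(\log(1/\epsilon))$ intervals, each of length at most a small multiple of the minimum of $\varrho$ on it. These satisfy (12).

In case 3), first divide into $O(\epsilon^{-1/r})$ intervals and replace $\phi$ on each by a Taylor polynomial of degree $r-1$, with error $O(\epsilon)$. Unless it is affine, such a polynomial satisfies (13) by the product rule. Here $Z$ consists of the real parts of the complex zeros of its second derivative, and $C$ depends only on $r$ and $n$. Then proceed as in case 2).

We have thus cut $p$ into $N$ consecutive pieces, where $N$ is $O(1)$, $O(\log(1/\epsilon))$ and $O(\epsilon^{-1/r}\log(1/\epsilon))$ in the three cases. After an increasing reparametrization $\varphi_j$, the $j$th piece $p\circ\varphi_j$ is within $C\epsilon$ of an elementary arc $\alpha_j$ with Lipschitz constant at most $C$.

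**Concatenation.** Let $(s_j,\sigma_j)$ be an exact timing of $\alpha_j$. Choose $\Theta=O(\log(1/\epsilon))$ so that $\int_\Theta^\infty|K|$ and the bound in (11) at $t=\Theta$ are at most $\epsilon$. Put $t_j=(4j-2)\Theta$ and
$$s(t)=\varphi_j\big(s_j(t-t_j)\big)\qquad\text{for }t\in I_j=(t_j-2\Theta,\,t_j+2\Theta],$$
with $s=1$ after time $4N\Theta$. This is a timing. For $t\in I_j$ and $u\in[t-\Theta,t]$,
$$\|p(s(u))-\alpha_j(s_j(u-t_j))\|\le C\epsilon .$$
For $u\in I_j$ this holds by construction. Otherwise both points are within $C\epsilon$ of the start of the $j$th piece, by (11). Convolving with $K$ gives
$$\|x(t)-\alpha_j(\sigma_j(t-t_j))\|\le C\epsilon\qquad(t\in I_j).$$
In the same way, $\|x(t)-p(1)\|\le C\epsilon$ for $t>4N\Theta$. Rescaling $\epsilon$ proves the three bounds.

**Realization by a governor.** Apply the construction with clearance $\epsilon/2$, and let $T=4N\Theta$. Approximate $s$ in $L^1$ by a smooth increasing diffeomorphism $\bar s:[0,T]\to[0,1]$, and put
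$$g(u)=\min\big(\dot{\bar s}(\bar s^{-1}(u)),\ \kappa(1-u)\big).$$
As $\kappa\to\infty$, the governed timing differs from $\bar s$, continued by $1$, by $o(1)$ in $L^1(0,\infty)$. Since $p$ is Lipschitz and $K$ is bounded, a small $L^1$ change of the timing changes $x$ uniformly little. The governed timing can therefore be made $\epsilon$-safe, and by monotonicity its travel time is at most $T+1$. ∎

The control input stays bounded independently of $\epsilon$, since $x^{(n)}$ is the output of a fixed stable proper filter driven by $p(s)$.

## V. Timing for Path Following: Fundamental Limits

In this section, $P$ is any Hurwitz polynomial of any degree $n\ge1$, and $\epsilon$ is small. Our paths have first coordinate $s$, and we write $\sigma=K*s$. If another coordinate is a fixed polynomial $f(s)$, then $\epsilon$-safety implies
$$|K*f(s)-f(\sigma)|\le C_f\,\epsilon . \tag{14}$$
Setting $s=1$ after the travel time $T$ changes $s$ by at most $\epsilon$ and preserves (14). We do so when convenient.

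### A. Limits in the Plane

Call a timing *freezable* if, for every $t_0$, the input $s(\min(t,t_0))$ also keeps the robot within $\epsilon$ of the path.

When the free space is the closed $\epsilon$-neighborhood of the path, the governor of [1] produces freezable timings, whichever motion prediction it uses. If its safety level is positive at $t_0$, the frozen motion lies in a collision-free prediction set. Otherwise $s$ has been constant since the start or since a limit of such times, and the claim follows by continuity.

**Proposition 2** *(Lower Bounds on a Parabola).* *Let $p(s)=(s,s^2)$.*

1. *For all gains, $T_\epsilon(p)\ge c\log(1/\epsilon)$.*
2. *If $|P(i\omega)|\ge1$ for all real $\omega$, then $T_\epsilon(p)\ge c\,\epsilon^{-1/(2n)}$. If all roots are real, then $T_\epsilon(p)\ge c\,\epsilon^{-1/2}$.*
3. *If no root of $P$ is twice another, every freezable $\epsilon$-safe timing has travel time at least $c\,\epsilon^{-1/2}$.*

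*Proof.* By (14), $y=K*s^2-\sigma^2$ satisfies $|y|\le C\epsilon$.

1) Choose $u_0>0$ with $K>0$ on $(0,2u_0]$ and $\int_0^{2u_0}K\le1/4$. Given $t$, put
$$\beta=\max(s(t),\sqrt\epsilon),\qquad I_j=\int_0^{2u_0}K(u)\,s(t+2u_0-u)^j\,\mathrm du .$$
At time $t+2u_0$ we have $K*s^j=I_j+O(\beta^j)$. Also $I_1^2\le I_2/4$ by Cauchy–Schwarz. Hence $I_2\le2I_1^2+C\beta^2\le I_2/2+C\beta^2$. Monotonicity gives $I_2\ge c\,s(t+u_0)^2$, so $s(t+u_0)\le C\beta$. Therefore $s(ju_0)\le C^j\sqrt\epsilon$, which proves the claim.

2) Set $s=1$ after $T$. The function $P(D)y=s^2-P(D)\sigma^2$ is minus the quadratic form (5) in $v=\dot\sigma$. Integrating and using Parseval's identity,
$$\int y\,\mathrm dt=\frac1{2\pi}\int\frac{|P(i\omega)|^2-1}{\omega^2}\,|\hat v(\omega)|^2\,\mathrm d\omega .$$
The polynomial $|P(i\omega)|^2-1$ is nonnegative and vanishes at $0$ to some order $2j\le2n$. For real roots, it is nonnegative with $j=1$.

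Since $\mathrm ds$ is a probability measure on $[0,T]$, we have $|\hat v|=|\widehat{\mathrm ds}|/|P(i\omega)|\ge c$ for $|\omega|\le1/T$. So the right side is at least $cT^{1-2j}$. Since $y$ vanishes before time $0$ and decays exponentially after $T$, the left side is at most $C\epsilon(T+\log(1/\epsilon))$, which is at most $C\epsilon T$ by 1). Hence $T^{2j}\ge c/\epsilon$.

3) Freeze the timing at $t_0$, at the value $s_0$. From then on, $X=\sigma-s_0$ and $Y=K*(s-s_0)^2$ belong to the finite-dimensional space $V=\ker P(D)$, and $|Y-X^2|\le C\epsilon$.

If $X\in V$ is nonzero, let $\lambda$ be its largest exponent, ordered by real and then imaginary part. Then $X^2$ has a nonzero term with exponent $2\lambda$, so $X^2\notin V$. By compactness and homogeneity, $\operatorname{dist}(X^2,V)\ge c\|X\|^2$ in the supremum norm on the half-line. Thus $\|X\|\le C\sqrt\epsilon$. By equivalence of norms on $V$, $|\dot\sigma(t_0)|\le C\sqrt\epsilon$ for almost every $t_0$. But $\sigma$ must move from $0$ to at least $1-\epsilon$. ∎

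So the first bound in Theorem 2 is sharp, and it is impossible without a resonance peak in the closed loop. Part 3) applies to the gains of Theorem 2. For the same robot, controller and path, giving up freezability reduces the travel time from $\Omega(\epsilon^{-1/2})$ to $\Theta(\log(1/\epsilon))$.

The exponent in the third bound of Theorem 2 cannot be improved uniformly over bounded sets of $C^r$ graphs.

**Proposition 3** *(Finite Smoothness).* *For $r\ge2$, the paths $p_\epsilon(s)=(s,3\epsilon\sin(\epsilon^{-1/r}s))$ are bounded in $C^r$ and satisfy $T_\epsilon(p_\epsilon)\ge c\,\epsilon^{-1/r}$.*

*Proof.* The $C^r$ bound is immediate. The slope is small, so safety keeps the robot within vertical distance $2\epsilon$ of the sine curve. Its second coordinate must therefore cross $[-\epsilon,\epsilon]$ at least $c\epsilon^{-1/r}$ times. That coordinate is driven by an input of size at most $3\epsilon$, so its speed is at most $C\epsilon$. ∎

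### B. A Polynomial Barrier in Space

**Theorem 3** *(Spatial Travel Time).* *For every Hurwitz $P$ of the form (1), there are an integer $N$ and $c>0$ with the following property. For Lebesgue almost every polynomial $f$ of degree at most $N$, the path $p(s)=(s,s^2,f(s))$ satisfies $T_\epsilon(p)\ge\epsilon^{-c}$ for all sufficiently small $\epsilon$.*

*Proof.* We show that the first two coordinates force the timing, on some time window, to lie near a finite-dimensional family. We then show that a typical third coordinate is incompatible with the whole family. Unsubscripted constants depend only on $P$.

**A window with substantial lookahead.** Take an $\epsilon$-safe timing with travel time $T$, and set $s=1$ after $T$. Put
$$h=\sup_t\big(s(t+1)-s(t)\big)\in[1/(T+1),\,1].$$
Almost everywhere, $\sigma^{(j)}=K^{(j-1)}*\mathrm ds$ for $1\le j\le n$, and $s-\sigma=J*\mathrm ds$, where $J(u)=\int_u^\infty K$ for $u\ge0$. All these functions are bounded by $Ch$.

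Choose $t_0$ with $s(t_0+1)-s(t_0)\ge h/2$, and let $w(t)=e^{-\alpha|t-t_0|}$. We have $\int J=a_1$ and $|w(t+u)/w(t)-1|\le e^{\alpha u}-1$ for $u\ge0$. For a small fixed $\alpha>0$, it follows that
$$\int w\,(s-\sigma)\,\mathrm dt\ge\frac{a_1}2\int w\,\mathrm ds\ge ch .$$
Hence $s(t_1)-\sigma(t_1)\ge2c_0h$ at some time $t_1$, where $c_0>0$ depends only on $P$. Put $\sigma_1=\sigma(t_1)$ and
$$S(t)=\frac{s(t_1+t)-\sigma_1}h,\qquad \Sigma(t)=\frac{\sigma(t_1+t)-\sigma_1}h .$$
On $[-2,2]$, the functions $S,\Sigma,\dots,\Sigma^{(n)}$ are bounded by $C$, and $S\ge2c_0$ for $t\ge0$. The vector $\zeta=(\dot\Sigma(0),\dots,\Sigma^{(n-1)}(0))$ lies in a fixed closed ball $\mathcal B\subset\mathbb R^{n-1}$.

**A finite-dimensional family.** As in (3),
$$P(D)\Sigma^2=\Sigma^2+2\Sigma(S-\Sigma)+q[\Sigma],$$
where $q[\Sigma]$ is a quadratic form in $\dot\Sigma,\dots,\Sigma^{(n-1)}$. Let $\psi(u)=\sqrt{\max(u,c_0^2)}$, which is Lipschitz. For $\zeta\in\mathcal B$, define $\Sigma_\zeta$ and $S_\zeta$ by
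$$P(D)\Sigma_\zeta=S_\zeta=\Sigma_\zeta+\psi(q[\Sigma_\zeta]), \tag{15}$$
with $\Sigma_\zeta(0)=0$ and initial derivatives $\zeta$. Choose a fixed short interval $I=[0,\ell_0]\subset[0,1]$ on which these solutions exist with bounded derivatives and $|\Sigma|,|\Sigma_\zeta|\le c_0/3$. On $I$ we then have $S-\Sigma\ge c_0$ and $S_\zeta\ge2c_0/3$.

Put $\theta=(\epsilon/h^2)^{1/(n+1)}$. If $\theta>1$, then $T+1\ge\epsilon^{-1/2}$ and we are done, so assume $\theta\le1$. By (14), $Y=K*S^2-\Sigma^2$ satisfies $|Y|\le C\theta^{n+1}$. Since $S$ is monotone,
$$P(D)Y=(S-\Sigma)^2-q[\Sigma]$$
has total variation at most $C$ on $[-2,2]$. Mollifying it at scale $\theta$ changes it by $C\theta$ in $L^1(I)$. The mollified function is bounded by $C\theta^{-n}\|Y\|_\infty\le C\theta$. Thus $\|P(D)Y\|_{L^1(I)}\le C\theta$.

On $I$ we have $S-\Sigma=\psi(q[\Sigma]+P(D)Y)$. Comparing with (15), Grönwall's inequality gives
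$$\|\Sigma-\Sigma_\zeta\|_{L^\infty(I)}+\|S-S_\zeta\|_{L^1(I)}\le C\theta . \tag{16}$$

**Constraints on the third coordinate.** For a polynomial $F$ and a smooth $\varphi$ supported in the interior of $I$, define
$$\Lambda_\zeta(\varphi,F)=\int_I\big(\varphi\,F(S_\zeta)-(P(-D)\varphi)\,F(\Sigma_\zeta)\big)\,\mathrm dt .$$
Take $F(u)=f(\sigma_1+hu)$. By (14), $|K*F(S)-F(\Sigma)|\le C_f\epsilon$. Integrating against $P(-D)\varphi$, and using (16) and $\epsilon\le\theta$, we get
$$|\Lambda_\zeta(\varphi,F)|\le C_{f,\varphi}\,\theta . \tag{17}$$

For each $\zeta$, the functionals $\Lambda_\zeta(\varphi,\cdot)$ span an infinite-dimensional space. To see this, note that $\Sigma_\zeta$ is nonconstant because $\psi>0$, so it is a diffeomorphism on some subinterval. Suppose that $\varphi$ is supported there and $\Lambda_\zeta(\varphi,F)=0$ for all polynomials $F$, hence for all continuous $F$. The ranges of $S_\zeta$ and $\Sigma_\zeta$ are disjoint, so $P(-D)\varphi=0$. Compact support then forces $\varphi=0$.

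Linear independence is an open condition and $\mathcal B$ is compact. Hence there are $N$ and finitely many $\varphi_i$ such that, for every $\zeta\in\mathcal B$, the map $F\mapsto(\Lambda_\zeta(\varphi_i,F))_i$ on polynomials of degree at most $N$ has $n+2$ singular values at least $c$.

**Almost every $f$ violates the constraints.** The parameter $\pi=(\zeta,\sigma_1,h)$ ranges over a bounded subset of $\mathbb R^{n+1}$. The linear map
$$L_\pi f=\big(\Lambda_\zeta(\varphi_i,f(\sigma_1+h\,\cdot))\big)_i$$
is Lipschitz in $\pi$ and has $n+2$ singular values at least $ch^N$.

Cover the parameters with $h\ge2^{-j}$ by a $\delta$-net of $C\delta^{-(n+1)}$ such parameters. The set of $f$ in the unit ball with $\|L_\pi f\|\le\delta$ for some such $\pi$ has volume at most
$$C\delta^{-(n+1)}\big(\delta\,2^{jN}\big)^{n+2}=C\delta\,2^{jN(n+2)} .$$
With $\delta=2^{-j\beta}$ and $\beta=N(n+2)+1$, these volumes are summable in $j$. By the Borel–Cantelli lemma and homogeneity, almost every $f$ satisfies $\|L_\pi f\|\ge c_fh^\beta$ for all $\pi$.

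For such $f$, (17) gives $h^{\beta(n+1)+2}\le C_f\epsilon$. Since $T+1\ge1/h$, the theorem holds for any $0<c<1/(\beta(n+1)+2)$. ∎

## VI. Conclusions

In this paper, we showed that the path-following error of linear position feedback can be removed by monotone timing alone. For order at least six and suitable gains, planar paths of nonzero curvature are followed exactly, and one fixed controller completes every piecewise regular analytic planar path in time polylogarithmic in the inverse clearance. This speed needs a resonant closed loop and, for our gains, a timing that cannot safely be frozen at every instant. For position-only PhD control in three dimensions, no choice of order, gains and timing achieves it on all polynomial paths.

These are asymptotic existence results. The gains are lightly damped, and we have not estimated the constants, which may be large. The governors rely on exact knowledge of the closed loop and on a start from rest, and they do not use the measured robot state. It remains open whether order six is the smallest possible, whether inflection points force the second logarithm, and whether a state-feedback governor can keep these travel times under model uncertainty.
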